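# On the Price of Truncation in Minimax Filtering over Ellipsoids

Claude

*Autonomous unpublished manuscript*

A vector from the ellipsoid $\sum a_k^2\theta_k^2\le Q$, where $0<a_k\uparrow\infty$, is observed in independent Gaussian noise with positive variances $\epsilon^2\sigma_k^2$. Pinsker's linear filter discards all observations after a cut-off $N$. We prove lower bounds on the price of such truncation that hold for all nonlinear estimators. If $\sum a_k^2\sigma_k^4<\infty$ and $\epsilon$ is small, then no fixed finite set of linear measurements attains the quadratic minimax risk. In this case we find the excess risk of the best $n$ measurements up to constant factors, uniformly in $n\ge N$. The summability condition cannot be weakened. For Sobolev ellipsoids in small white noise, we show that the cut-off of an exactly minimax estimator exceeds Pinsker's by at least a constant factor greater than one.

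Key words: Gaussian noise, ellipsoid, Pinsker's filter, exact minimax risk, least favourable prior, second-order asymptotics.

## 1 Introduction

The filtering problem of Pinsker [13] can be written as the sequence model

$$Y_k=\theta_k+\epsilon\sigma_k\xi_k,\qquad k=1,2,\dots, \tag{1}$$

with independent standard Gaussian $\xi_k$ and known $\epsilon>0$, $\sigma_k>0$. The unknown vector $\theta$ belongs to

$$\Theta=\Theta(Q)=\Big\{\theta:\ \sum_{k=1}^\infty a_k^2\theta_k^2\le Q\Big\}, \tag{2}$$

where $Q>0$, $0<a_1\le a_2\le\dots$ and $a_k\to\infty$. We write $R(\hat\theta,\theta)=\mathbf E_\theta\|\hat\theta-\theta\|^2$, and $r_\epsilon=\inf_{\hat\theta}\sup_\Theta R(\hat\theta,\theta)$ for the minimax risk.

The best linear estimator, found in [13], multiplies $Y_k$ by a factor of the form $(1-c_\epsilon a_k)_+$. It therefore ignores every observation after a finite cut-off $N$. Belitser and Levit [3] showed that in many cases its maximal risk $d_\epsilon$ agrees with $r_\epsilon$ even in the second-order term. Comparisons of linear and truncated series estimators with the minimax risk, up to constant factors, are given in [7]. An explicit upper bound on $d_\epsilon-r_\epsilon$ for equal variances is given in [1]. These results leave open whether the remaining difference can be removed by nonlinear processing of the observations that the filter retains.

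This turns out to depend on whether least favourable priors stay on the boundary of $\Theta$. For small intervals and balls they do [6], [4]. For long intervals they spread into the interior [5], [11], and a lower bound on the number of spheres they occupy in a ball is proved in [2]. An infinite-dimensional ellipsoid has a new feature: a prior can always be moved to the boundary by placing its unused energy in remote coordinates.

In this article we prove that least favourable priors do not do so when $\epsilon$ is small and

$$\sum_{k=1}^\infty a_k^2\sigma_k^4<\infty. \tag{3}$$

Let $r_{\epsilon,n}$ be the smallest maximal risk attainable from $n$ fixed linear measurements of $Y$. Our main result (Theorem 3) is that under (3), uniformly in small $\epsilon$ and in $n\ge N$,

$$r_{\epsilon,n}-r_\epsilon\ \asymp\ \frac{\epsilon^2}{c_\epsilon a_{n+1}^2}\ \asymp\ \frac{d_\epsilon-r_\epsilon}{(c_\epsilon a_{n+1})^2}. \tag{4}$$

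Here $\asymp$ means equality up to positive constant factors. In particular, in Example 3 of [3], where the second-order constant was left undetermined, no estimator based on $O(N)$ measurements is second-order minimax.

A complementary upper bound shows that (3) is the exact condition for (4). Our second lower bound (Theorem 4) does not need (3). Under a regular variation assumption, which covers Sobolev ellipsoids in white noise, it shows that an exactly minimax estimator must go beyond Pinsker's cut-off for all small $\epsilon$.

## 2 Minimax estimation from finitely many measurements

We recall the notation of [3]. Let $c=c_\epsilon$ be the root of

$$\epsilon^2\sum_{k=1}^\infty\sigma_k^2a_k(1-ca_k)_+=cQ. \tag{5}$$

Then $0<ca_1<1$, and $c_\epsilon\to0$ as $\epsilon\to0$. Put

$$v_k=\epsilon^2\sigma_k^2,\qquad u_k=\min(1,ca_k),\qquad x_k=1-u_k,$$

$$N=\max\{k:\ ca_k\le1\},\qquad d_\epsilon=\sum_k v_kx_k .$$

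Equation (5) says that $\sum v_ku_kx_k=c^2Q$. Hence $d_\epsilon=\sum v_kx_k^2+c^2Q$.

Define the *slack* of $\theta$ by

$$S(\theta)=Q-\sum_k a_k^2\theta_k^2 .$$

The risk of Pinsker's filter $(x_kY_k)$ at $\theta$ is $d_\epsilon-D(\theta)$, where

$$D(\theta)=c^2Q-\sum_k u_k^2\theta_k^2=c^2S(\theta)+\sum_{k>N}(c^2a_k^2-1)\theta_k^2 . \tag{6}$$

On $\Theta$ all terms of the last expression are nonnegative.

We say that an estimator *uses $n$ measurements* if it is a measurable function of $n$ sums $\sum_k l_{jk}Y_k$, $j=1,\dots,n$. The coefficients are nonrandom, and the series converge almost surely for every $\theta\in\Theta$. Let $r_{\epsilon,n}$ be the infimum of $\sup_\Theta R(\hat\theta,\theta)$ over all such coefficients and functions. Introduce also the penalized minimax risk

$$F(\lambda)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\{R(\hat\theta,\theta)+\lambda S(\theta)\},\qquad\lambda\ge0,$$

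where the infimum is over all estimators.

**Theorem 1.** *For every $\epsilon>0$ and $n\ge1$,*

$$r_{\epsilon,n}=F(a_{n+1}^{-2}). \tag{7}$$

*In the definition of $r_{\epsilon,n}$ it suffices to take estimators that depend only on $Y_1,\dots,Y_n$ and vanish in the coordinates $k>n$. The sequence $a_{n+1}^2(r_{\epsilon,n}-r_\epsilon)$ is nonincreasing, and*

$$r_{\epsilon,n}-r_\epsilon\le\frac{d_\epsilon-r_\epsilon}{(c_\epsilon a_{n+1})^2},\qquad n\ge N. \tag{8}$$

Proof. The lower bound adapts the usual argument for Gelfand widths [12]. Given $n$ measurements, choose $h\ne0$, supported on the first $n+1$ coordinates, on which they all vanish. An estimator based on these measurements has the same distribution at all points $\theta+th\in\Theta$.

Suppose $S(\theta)>0$. The equation $S(\theta+th)=0$ has roots $t_-<0<t_+$, with $|t_-t_+|=S(\theta)/\sum a_k^2h_k^2$. The distribution on $\{t_-,t_+\}$ with mean zero has variance $|t_-t_+|$. Averaging the risk at $\theta+th$ over this distribution gives

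$$\sup_\Theta R(\hat\theta,\cdot)\ge R(\hat\theta,\theta)+|t_-t_+|\,\|h\|^2\ge R(\hat\theta,\theta)+a_{n+1}^{-2}S(\theta).$$

The resulting bound is trivial if $S(\theta)=0$. Thus $r_{\epsilon,n}\ge F(a_{n+1}^{-2})$.

Conversely, take any estimator $\hat\theta$ with bounded risk. Replace $Y_k$, $k>n$, by independent pure noise and average over that noise. Then set the coordinates $k>n$ of the result to zero. Let $\theta^{(n)}=(\theta_1,\dots,\theta_n,0,\dots)$. By Jensen's inequality, the risk of the new estimator at $\theta\in\Theta$ is at most

$$R(\hat\theta,\theta^{(n)})+\sum_{k>n}\theta_k^2\le R(\hat\theta,\theta^{(n)})+a_{n+1}^{-2}S(\theta^{(n)}). \tag{9}$$

This proves (7) and the assertion following it.

Finally, $F$ is convex, being a partial infimum of a jointly convex function of $(\hat\theta,\lambda)$. Also $F(0)=r_\epsilon$, and $F(c^2)\le d_\epsilon$ by (6). The remaining assertions follow because $(F(\lambda)-F(0))/\lambda$ is nondecreasing and $a_{n+1}^{-2}<c^2$ for $n\ge N$. □

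Define the *exact cut-off*

$$N^*=N^*_\epsilon=\min\{n\ge1:\ r_{\epsilon,n}=r_\epsilon\}.$$

If there is no such $n$, put $N^*=\infty$ and $a_{N^*}=\infty$. The next Proposition shows that other natural definitions give the same number. Let $\Theta_m=\{\theta\in\Theta:\theta_k=0\text{ for }k>m\}$, and let $\rho_m$ be the minimax risk over $\Theta_m$. Let $\pi_m$ be a least favourable prior on $\Theta_m$; its basic properties are recalled in the Appendix.

**Proposition 1.** *For $n\ge1$ the following statements are equivalent:*

(i) *$n\ge N^*$;*

(ii) *the minimax risk among estimators that use all observations, but vanish in the coordinates $k>n$, equals $r_\epsilon$;*

(iii) *$\rho_n=r_\epsilon$.*

*If they hold, then $\pi_n$ is carried by $\{S=0\}$. Its posterior mean $\hat\theta$ is minimax over $\Theta$ and satisfies*

$$R(\hat\theta,\theta)+a_{n+1}^{-2}S(\theta)\le r_\epsilon,\qquad\theta\in\Theta_n. \tag{10}$$

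This Proposition and the results of the next Section are proved in the Appendix.

## 3 Lower bounds

In all asymptotic statements, $Q$ and the sequences $(a_k)$, $(\sigma_k)$ are fixed. Denote

$$W=\Big(\sum_{k\le N}a_k^2\sigma_k^4\Big)^{1/2},\qquad \eta_m=\Big(\sum_{k\le m}a_k^2\sigma_k^4u_k\Big)^{1/2},\quad 1\le m\le\infty .$$

Both quantities depend on $\epsilon$. We begin with a nonasymptotic bound.

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that, for every $\epsilon>0$ and $n\ge1$,*

$$r_{\epsilon,n}-r_\epsilon\ge\frac{\epsilon^2}{c_\epsilon a_{n+1}^2}\Big(\kappa\,\frac{a_1^4\sigma_1^8}{W^3}-\eta_\infty\Big). \tag{11}$$

*Moreover, if $N^*<\infty$, then*

$$\eta_{\max(N,N^*)}\ge\kappa\,a_1^4\sigma_1^8\,W^{-3}. \tag{12}$$

Under (3), the bound (11) has the correct order in $\epsilon$ and $n$ simultaneously.

**Theorem 3.** *Let (3) hold. There are $\epsilon_0,K_1,K_2>0$ such that, for all $\epsilon<\epsilon_0$ and all $n\ge N$,*

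$$\frac{K_1\epsilon^2}{c_\epsilon a_{n+1}^2}\ \le\ r_{\epsilon,n}-r_\epsilon\ \le\ \frac{d_\epsilon-r_\epsilon}{(c_\epsilon a_{n+1})^2}\ \le\ \frac{K_2\epsilon^2}{c_\epsilon a_{n+1}^2}. \tag{13}$$

*The first inequality holds for every $n\ge1$. In particular, $N_\epsilon^*=\infty$ for $\epsilon<\epsilon_0$.*

Thus, under (3), an estimator for which $c_\epsilon a_{n+1}$ stays bounded misses a fixed fraction of the possible improvement over Pinsker's filter. Under a stronger summability condition, this loss already appears in the second-order term.

**Corollary 1.** *Let $\sum a_k\sigma_k^2<\infty$, and put $\tau=\sum\sigma_k^2$. Then $\epsilon^2\tau-r_\epsilon\asymp\epsilon^4$ as $\epsilon\to0$. For $n=n(\epsilon)$, the relation*

$$r_{\epsilon,n}=r_\epsilon+o(\epsilon^4)$$

*holds if and only if $c_\epsilon a_{n+1}\to\infty$.*

The next Theorem applies whether or not (3) holds. Put

$$U(y)=\sum_{k:\ a_k\le y}a_k\sigma_k^2 .$$

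**Theorem 4.** *For each $p>0$ there is a number $L(p)>1$ with the following property. If $U(ty)/U(y)\to t^p$ as $y\to\infty$ for every $t>0$, then*

$$c_\epsilon a_{N^*}>L(p)$$

*for all sufficiently small $\epsilon$.*

For comparison, Pinsker's cut-off satisfies $c_\epsilon a_N\le1$.

To check that condition (3) is sharp, and to assess the lower bounds in examples, we use an upper bound on $N^*$. Put

$$B_n=\sum_{k\le n}a_k^2\sigma_k^4-\max_{k\le n}a_k^2\sigma_k^4 .$$

**Proposition 2.** *If $\epsilon^4B_n\ge20Qd_\epsilon$, then $N^*<\infty$ and $a_{N^*}\le2a_n$.*

If the series in (3) diverges, then $B_n\to\infty$. This is clear when its terms are bounded. Otherwise, the second largest of its first $n$ terms tends to infinity. Together with Theorem 3, this gives the following.

**Corollary 2.** *Condition (3) is necessary and sufficient for $N_\epsilon^*=\infty$ to hold for all sufficiently small $\epsilon$.*

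**Remark 1.** Assume (3) and fix $\epsilon<\epsilon_0$. By Theorems 1 and 3,

$$r_{\epsilon,n}=r_\epsilon+s_\epsilon a_{n+1}^{-2}(1+o(1)),\qquad n\to\infty,$$

where $K_1\le c_\epsilon s_\epsilon/\epsilon^2\le K_2$. By Proposition 1, no prior on finitely many coordinates is least favourable for $\Theta$.

**Remark 2.** The constants have not been optimized, and the margin in Theorem 4 is small. For example, its proof with $t=0.9$ allows $L(2)=1.003$.

## 4 Examples

Below, $\epsilon$ is small, and $K,K'$ denote positive constants independent of $\epsilon$.

**Example 1:** $a_k=k^\alpha$, $\alpha>0$, $\sigma_k^2=k^{\delta-1}$, $\delta\in\mathbb R$. This family contains Examples 1–3 of [3]. Condition (3) means $\alpha+\delta<1/2$. In the first three cases, the formulas hold uniformly in $n\ge N$.

- Case $\alpha+\delta<0$. Here $c_\epsilon\asymp\epsilon^2$, so
  $$r_{\epsilon,n}-r_\epsilon\asymp n^{-2\alpha}.$$
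  By Corollary 1, second-order minimaxity is attainable from $n$ measurements if and only if $n/N\to\infty$.

- Case $\alpha+\delta=0$. Here $c_\epsilon\asymp\epsilon^2\log\epsilon^{-1}$, so
  $$r_{\epsilon,n}-r_\epsilon\asymp n^{-2\alpha}/\log\epsilon^{-1}.$$

- Case $0<\alpha+\delta<1/2$. Here $c_\epsilon\asymp\epsilon^{2\alpha/(2\alpha+\delta)}$, so
  $$r_{\epsilon,n}-r_\epsilon\asymp\epsilon^{2(\alpha+\delta)/(2\alpha+\delta)}\,n^{-2\alpha}.$$

- Case $\alpha+\delta\ge1/2$. Now $N^*$ is finite. Theorem 4 applies with $p=1+\delta/\alpha$ and gives $N^*>L(p)^{1/\alpha}N$.

The last case includes the Sobolev ellipsoid in white noise, $\delta=1$. There $Q\asymp\epsilon^2N^{2\alpha+1}$, $d_\epsilon\le\epsilon^2N$ and $B_n\asymp n^{2\alpha+1}$ for $n\ge2$. With Proposition 2 we obtain

$$L(1+1/\alpha)^{1/\alpha}\,N<N^*\le KN^{1+1/(2\alpha+1)} .$$

So Pinsker's filter is asymptotically minimax, but its cut-off is not asymptotic to the exact one. Whether $N^*=O(N)$ in this case is not settled here.

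**Example 2:** $a_k=k^\alpha$, $\alpha>0$, $a_k^2\sigma_k^4=1/(k\log(k+1))$. The series in (3) diverges, so $N^*<\infty$. We have

$$W^2\sim\log\log N,\qquad \eta_N^2=c_\epsilon\sum_{k\le N}\frac{k^{\alpha-1}}{\log(k+1)}=O\Big(\frac1{\log N}\Big).$$

Therefore (12) forces $N^*>N$ and

$$\frac{\log(N^*/N)}{\log N}\ge\sum_{N<k\le N^*}\frac1{k\log(k+1)}\ge\frac K{(\log\log N)^3}.$$

The exact cut-off is finite, yet $N^*/N\to\infty$.

**Example 3:** $a_k=\exp(\beta k^\nu)$, $\beta>0$, $0<\nu<1$, $\sigma_k=1$. Here $U(y)\sim Ky(\log y)^{(1-\nu)/\nu}$. Theorem 4 with $p=1$ gives $a_{N^*}/a_N>L(1)$.

In the other direction, $Q\le\epsilon^2N/c_\epsilon^2$, $d_\epsilon\le\epsilon^2N$ and $B_n\ge a_{n-1}^2$. Proposition 2 therefore applies once $c_\epsilon a_{n-1}\ge5N$, and it gives $a_{N^*}/a_N=O(N)$. Taking logarithms, we obtain

$$KN^{1-\nu}\le N^*-N\le K'N^{1-\nu}\log N .$$

In this example Theorem 4 finds the number of additional observations needed, up to a logarithmic factor.

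## 5 Appendix: Proofs

We first recall some standard facts. The Bayes risk is upper semicontinuous on the weakly compact set of priors on $\Theta_m$. Let $\pi$ be any maximizer, with Bayes risk $B$ and posterior mean $\hat\theta$. Mix $\pi$, with weight $1-t$, and the point mass at $\theta\in\Theta_m$, with weight $t$. If $\hat\theta_t$ is the posterior mean for this mixture, then

$$B\ge(1-t)B+tR(\hat\theta_t,\theta).$$

Letting $t\to0$ gives $R(\hat\theta,\theta)\le B$. Hence $B=\rho_m$, and the smooth function $R(\theta)=R(\hat\theta,\theta)$ attains its maximum over $\Theta_m$ at every point of the support of $\pi$. Such a prior is what we denote by $\pi_m$. Also

$$\rho_m\le r_\epsilon\le\rho_m+Q/a_{m+1}^2,$$

so $\rho_m\uparrow r_\epsilon$.

Given a prior on $\Theta_m$, we regard $\theta$ and $Y$ as vectors in $\mathbb R^m$. We write $\mathbf E$ for their joint expectation and put $|X|_2=(\mathbf EX^2)^{1/2}$. Let $C=C(Y)$ be the posterior covariance matrix. Differentiating Bayes' formula gives (cf. [10])

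$$v_k\partial_k\hat\theta_j=C_{jk},\qquad v_l\partial_lC_{jk}=\mathbf E\big[(\theta_j-\hat\theta_j)(\theta_k-\hat\theta_k)(\theta_l-\hat\theta_l)\mid Y\big]. \tag{14}$$

All these functions are bounded. Stein's identity [14], followed by conditioning on $Y$, gives

$$\mathbf E\,(Y_k-\hat\theta_k)f(Y)=v_k\,\mathbf E\,\partial_kf(Y) \tag{15}$$

for locally Lipschitz $f$ such that $f$ and $\nabla f$ have polynomial growth.

Throughout, put

$$\Delta=K_0\,c\,\epsilon^2W,\qquad K_0=523 .$$

**Lemma 1.** *For every $\epsilon>0$ we have $d_\epsilon-\rho_N\le\Delta$.*

Proof. We combine two tools used separately in [3], the Gaussian prior and the van Trees method [9]. Only indices with $x_k>0$ are considered, and the other coordinates are set to zero.

Let $G$ be the law of independent $\theta_k\sim\mathcal N(0,t_k)$, where $t_k=v_kx_k/u_k$. By (5), $\sum a_k^2t_k=Q$. Take the prior $\psi^2\,dG$, where $\psi=S_+/(\mathbf E_GS_+^2)^{1/2}$. Its density is continuously differentiable and supported in $\Theta_N$. Gaussian integration by parts shows that its Fisher information in the $k$th coordinate is

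$$I_k=\mathbf E_G\Big(2\partial_k\psi-\frac{\theta_k\psi}{t_k}\Big)^2=4\mathbf E_G(\partial_k\psi)^2+\frac2{t_k}-\frac{\mathbf E\theta_k^2}{t_k^2}.$$

Let $\ell_k$ be the derivative in $\theta_k$ of the logarithm of the joint density of $(\theta,Y)$. Then $\mathbf E(\hat\theta_k-\theta_k)\ell_k=1$ and $\mathbf E\ell_k^2=v_k^{-1}+I_k$. Expanding $\mathbf E(\hat\theta_k-\theta_k-v_kx_k\ell_k)^2\ge0$ gives

$$\mathbf E(\hat\theta_k-\theta_k)^2\ge2v_kx_k-v_kx_k^2-v_k^2x_k^2I_k=v_kx_k^2+u_k^2\mathbf E\theta_k^2-4v_k^2x_k^2\,\mathbf E_G(\partial_k\psi)^2 .$$

Summing over $k$, we get

$$d_\epsilon-\rho_N\le c^2\mathbf ES+4\sum_k v_k^2x_k^2\,\mathbf E_G(\partial_k\psi)^2. \tag{16}$$

Put $b_k=ca_k^2t_k=a_kv_kx_k$ and $b=(\sum b_k^2)^{1/2}\le\epsilon^2W$. Under $G$, the variable $X=cS$ is distributed as $\sum b_k(1-\xi_k^2)$. Thus

$$\mathbf E_GX=0,\qquad \mathbf E_GX^2=2b^2,\qquad \mathbf E_GX^4=12b^4+48\sum b_k^4\le60b^4 .$$

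By Hölder's inequality,

$$\mathbf E_GX_+^2\ge\tfrac14(\mathbf E_G|X|)^2\ge\frac{(\mathbf E_GX^2)^3}{4\,\mathbf E_GX^4}\ge\frac{b^2}{30}.$$

The first term on the right of (16) is

$$c\,\frac{\mathbf E_GX_+^3}{\mathbf E_GX_+^2}\le c\Big(\frac{\mathbf E_GX^4}{\mathbf E_GX_+^2}\Big)^{1/2}\le43\,cb .$$

Since $\mathbf E_G(\partial_k\psi)^2\le4c^2a_k^4t_k/\mathbf E_GX_+^2$, the second term is at most $16c\sum b_k^3/\mathbf E_GX_+^2\le480\,cb$. □

**Lemma 2.** *Let the prior be $\pi_m$, $m\ge N$, and put $e_k=|\hat\theta_k-x_kY_k|_2$. Then*

$$\sum_{k\le m}e_k^2+\mathbf ED\le\Delta, \tag{17}$$

$$u_k|Y_k|_2\le\sqrt{u_kv_k}+e_k,\qquad |Y_k-\hat\theta_k|_2\le\sqrt{u_kv_k}+2e_k. \tag{18}$$

Proof. The average risk of Pinsker's filter is $d_\epsilon-\mathbf ED$. By the orthogonality property of the posterior mean, it also equals $\rho_m+\sum e_k^2$. Lemma 1 now gives (17).

Next, multiply the identity

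$$\hat\theta_k-x_kY_k=u_kY_k-(Y_k-\hat\theta_k)$$

by $u_kY_k$ and take expectations. By (15), the number $z=u_k|Y_k|_2$ satisfies $z^2-u_kv_k\le ze_k$. This gives the first inequality in (18). The second follows from the same identity and the triangle inequality. □

Lemma 2 uses only that the prior is nearly optimal. The next Lemma uses its exact optimality.

**Lemma 3.** *Let the prior be $\pi_m$. For every $k\le m$,*

$$0\le\tfrac12\mathbf E\,\theta_k\partial_kR(\theta)=\mathbf EC_{kk}-v_k^{-1}\sum_j\mathbf EC_{jk}^2. \tag{19}$$

*Consequently,*

$$|C_{1k}|_2\,|Y_k|_2\le v_k|\theta_k|_2. \tag{20}$$

Proof. Every support point maximizes $R$ over $\Theta_m$, and it stays in $\Theta_m$ when its $k$th coordinate is shrunk. Hence $\theta_k\partial_kR(\theta)\ge0$ on the support. By (14),

$$\tfrac12\partial_kR(\theta)=\mathbf E_\theta\Big[v_k^{-1}\sum_j(\hat\theta_j-\theta_j)C_{jk}-(\hat\theta_k-\theta_k)\Big].$$

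Multiply by $\theta_k$, integrate over the prior and use $\mathbf E[\theta_k(\hat\theta_j-\theta_j)\mid Y]=-C_{jk}$. This gives (19).

Comparison with the best multiple of $Y_k$ as an estimator of $\theta_k$ gives $\mathbf EC_{kk}\le v_k|\theta_k|_2^2/|Y_k|_2^2$. Since (19) implies $\mathbf EC_{1k}^2\le v_k\mathbf EC_{kk}$, we obtain (20). □

The main step is a lower bound on the mean slack that does not deteriorate with the dimension.

**Lemma 4.** *There is an absolute constant $\kappa>0$ such that, under $\pi_m$ with $m\ge N$,*

$$c\,\epsilon^{-2}\,\mathbf ES+\eta_m\ge\kappa\,a_1^4\sigma_1^8\,W^{-3}.$$

Proof. Put

$$q=\frac{u_1v_1}\Delta=\frac{a_1\sigma_1^2}{K_0W}\le1,\qquad \omega=\frac{\eta_m}{K_0W},\qquad s=\frac{c^2\mathbf ES}\Delta=\frac{c\,\epsilon^{-2}\mathbf ES}{K_0W}.$$

It suffices to prove

$$q^4\le2\cdot10^6(\omega+s), \tag{21}$$

so we may assume $\omega\le1$. We shall construct an observable approximation $T$ to $D(\theta)$ and a variable $Z$ that is correlated with $T$. Lemma 3 will show that the coordinates $k>N$ contribute little to this correlation when $\omega$ is small. By (6), the rest must come from the slack.

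*Step 1: the statistic $T$.* By definition, $\omega^2\Delta^2=\sum_{k\le m}c^2a_k^2v_k^2u_k$. Therefore

$$\sum_{k\le m}u_k^3v_k^2\le\omega^2\Delta^2,\qquad \max_{k\le m}u_k^2v_k\le\omega\Delta,\qquad \sum_{N<k\le m}c^2a_k^2v_k^2\le\omega^2\Delta^2. \tag{22}$$

Let

$$T=c^2Q-\sum_{k\le m}u_k^2(Y_k^2-v_k).$$

This is an unbiased estimator of $D(\theta)$. By (17), (18) and (22),

$$\begin{aligned}
\mathbf E(T-D)^2&=\sum u_k^4(4v_k\mathbf E\theta_k^2+2v_k^2)\le4\sum u_k^4v_k|Y_k|_2^2\\
&\le8\sum u_k^2v_k(u_kv_k+e_k^2)\le16\,\omega\Delta^2 .
\end{aligned}\tag{23}$$

In particular $\mathbf E|T|\le5\Delta$, and so $\mathbf P(T>20\Delta)\le1/4$.

*Step 2: the variable $Z$.* By (17) and (18),

$$u_1|Y_1|_2\le2\sqrt\Delta,\qquad |Y_1-\hat\theta_1|_2\le3\sqrt\Delta .$$

Put $y_0=v_1/(6\sqrt\Delta)$ and $g(y)=\max(-1,\min(1,y/y_0))$. Applying (15) to $g(Y_1)$ gives

$$(v_1/y_0)\,\mathbf P(|Y_1|<y_0)\le3\sqrt\Delta,$$

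that is, $\mathbf P(|Y_1|<y_0)\le1/2$.

Let $\chi$ be the continuous function that equals 1 on $(-\infty,20\Delta]$, equals 0 on $[40\Delta,\infty)$ and is linear in between. Define

$$H=g(Y_1)\chi(T),\qquad Z=(Y_1-\hat\theta_1)H-v_1\partial_1H .$$

Then $|H|\le1$ and $HY_1\ge0$. With probability at least $1/4$ we have both $|Y_1|\ge y_0$ and $T\le20\Delta$. Hence $\mathbf EHY_1\ge y_0/4$.

The variable $Z$ vanishes on $\{T>40\Delta\}$, and

$$|Z|_2\le3\sqrt\Delta+\frac{v_1}{y_0}+\frac{2u_1^2v_1|Y_1|_2}{20\Delta}\le10\sqrt\Delta. \tag{24}$$

Applying (15) to a product $Hf$ gives

$$\mathbf E\,Zf(Y)=v_1\mathbf E\,H\partial_1f(Y). \tag{25}$$

With $f=T$ this yields

$$-\mathbf EZT=2u_1^2v_1\,\mathbf EHY_1\ge\frac{q^2}{12}\,\Delta^{3/2}. \tag{26}$$

*Step 3: an upper bound on $|\mathbf EZT|$.* By (6),

$$T=(T-D)+c^2S+\sum_{N<k\le m}(c^2a_k^2-1)\theta_k^2 .$$

We treat the three parts in turn. By (23) and (24),

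$$|\mathbf EZ(T-D)|\le40\sqrt\omega\,\Delta^{3/2}. \tag{27}$$

On $\{T\le40\Delta\}$ we have $c^2S\le D\le40\Delta+|T-D|$, and hence

$$c^2S\le\min(c^2S,40\Delta)+|T-D| .$$

The second moment of this minimum is at most $40\Delta\,c^2\mathbf ES=40s\Delta^2$. Consequently,

$$c^2|\mathbf EZS|\le(70\sqrt s+40\sqrt\omega)\,\Delta^{3/2}. \tag{28}$$

Now let $N<k\le m$. We have $\mathbf E(\theta_k^2\mid Y)=\hat\theta_k^2+C_{kk}$. By (14), $v_1\partial_1\hat\theta_k=C_{1k}$ and $v_1\partial_1C_{kk}=v_k\partial_kC_{1k}$. Use (25), and then apply (15) in the $k$th coordinate to $HC_{1k}$. This gives

$$\mathbf EZ\theta_k^2=\mathbf E\,H\big(2\hat\theta_kC_{1k}+v_k\partial_kC_{1k}\big)=\mathbf E\,C_{1k}\big\{(Y_k+\hat\theta_k)H-v_k\partial_kH\big\}.$$

Here $|\hat\theta_k|_2\le|\theta_k|_2\le|Y_k|_2$. Since $u_k=1$, (22) gives $v_k\le\Delta$, so that $v_k|\partial_kH|\le2v_k|Y_k|/(20\Delta)\le|Y_k|$. By (20),

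$$|\mathbf EZ\theta_k^2|\le3|C_{1k}|_2|Y_k|_2\le3v_k|\theta_k|_2 .$$

The Cauchy–Schwarz inequality, with (6), (17) and (22), now gives

$$\sum_{N<k\le m}(c^2a_k^2-1)\,|\mathbf EZ\theta_k^2|\le3\Big(\sum_{N<k\le m}c^2a_k^2v_k^2\Big)^{1/2}(\mathbf ED)^{1/2}\le3\omega\,\Delta^{3/2}. \tag{29}$$

Comparing (26) with (27)–(29), we find $q^2/12\le83\sqrt\omega+70\sqrt s$. This implies (21). □

**Proof of Proposition 1.** Theorem 1 shows that (i) implies (ii).

Assume (ii), and use the prior $\pi_m$ with $m>n$. Every estimator vanishing in the coordinates $k>n$ has average risk at least $\rho_m+\sum_{k>n}\mathbf E\hat\theta_k^2$. Thus

$$\sum_{k>n}\mathbf E\hat\theta_k^2\le r_\epsilon-\rho_m\to0,\qquad m\to\infty .$$

For each fixed $k>n$ it follows that

$$\mathbf E\theta_k^2=\mathbf E\theta_kY_k=\mathbf E\hat\theta_kY_k\le|\hat\theta_k|_2\,(Q/a_k^2+v_k)^{1/2}\to0 .$$

Since $\sum_{k>l}\theta_k^2\le Q/a_{l+1}^2$ on $\Theta$ for every $l$, we get $\sum_{k>n}\mathbf E\theta_k^2\to0$. Using the minimax estimator for $\Theta_n$ under the prior $\pi_m$ shows that $\rho_m\le\rho_n+\sum_{k>n}\mathbf E\theta_k^2$. Letting $m\to\infty$ gives (iii).

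Assume (iii). Then $\pi_n$ is also least favourable on $\Theta_{n+1}$, so its posterior mean has risk at most $r_\epsilon$ there. Given $\theta\in\Theta_n$, set $\theta_{n+1}=\sqrt{S(\theta)}/a_{n+1}$. The risk bound at this point is (10). By (9), the estimator is minimax over $\Theta$, which gives (i). Integrating (10) with respect to $\pi_n$ gives $\mathbf ES=0$. □

**Proof of Theorem 2.** Bound the supremum in the definition of $F$ from below by the average over $\pi_m$. By (7),

$$r_{\epsilon,n}\ge\rho_m+a_{n+1}^{-2}\,\mathbf ES .$$

Apply Lemma 4 and let $m\to\infty$ to obtain (11).

If $N^*<\infty$, take $m=\max(N,N^*)$. Then $\mathbf ES=0$ by Proposition 1, and Lemma 4 gives (12). □

**Proof of Theorem 3.** Let $W_\infty^2$ be the sum of the series (3), so that $W\le W_\infty$. As $\epsilon\to0$, every $u_k$ tends to zero. Hence $\eta_\infty\to0$ by dominated convergence.

For small $\epsilon$, (11) gives the first inequality in (13), with $K_1=\kappa a_1^4\sigma_1^8/(2W_\infty^3)$. The second inequality is (8). The third follows from Lemma 1, with $K_2=K_0W_\infty$. □

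**Proof of Corollary 1.** The assumption implies (3) and $\tau<\infty$. By (5) and dominated convergence,

$$c_\epsilon\sim\epsilon^2Q^{-1}\sum a_k\sigma_k^2,\qquad \epsilon^2\tau-d_\epsilon=\sum v_ku_k\sim\epsilon^2c_\epsilon\sum a_k\sigma_k^2 .$$

Lemma 1 gives $0\le d_\epsilon-r_\epsilon=O(\epsilon^4)$. This proves the first assertion.

The outer bounds in (13) are now of order $\epsilon^4(c_\epsilon a_{n+1})^{-2}$. The lower bound holds for all $n$, which proves necessity. If $c_\epsilon a_{n+1}\to\infty$, then eventually $n\ge N$, and the upper bound proves sufficiency. □

**Proof of Theorem 4.** *Step 1: choice of the constant.* For $0<t<1\le L$, put $u(y)=\min(1,y/t)$ and

$$I=\int_t^1y^p\,dy,\qquad J=\int_t^1\big(y^{p-2}-L^{-2}y^p\big)\,dy,\qquad \Gamma=\int_0^Ly^3\,\frac{(2-u(y))^2}{u(y)}\,d(y^p).$$

If $L=1$ and $t\uparrow1$, then

$$I\sim1-t,\qquad J\sim(1-t)^2,\qquad \Gamma\to\int_0^1y^2(2-y)^2\,d(y^p)<1 .$$

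We can therefore fix $t<1$ and then, by continuity, $L>1$, both depending only on $p$, so that

$$I>L^2J+\sqrt{\Gamma J}. \tag{30}$$

Let $n=\max\{k:ca_k\le L\}$, so that $n\ge N$. Suppose that $N^*\le n$ along a sequence $\epsilon\to0$. We shall contradict (30).

*Step 2: the minimax estimator on a smaller ellipsoid.* Let $\hat\theta$ be the posterior mean for $\pi_n$. By Proposition 1, this prior is carried by the boundary. Hence (14) gives, identically in $Y$,

$$\sum_{k\le n}a_k^2\big(\hat\theta_k^2+v_k\partial_k\hat\theta_k\big)=Q. \tag{31}$$

Put $c'=c/t$, and let $Q'$ be the value for which $c'$ solves (5). For small $\epsilon$ we have $0<Q'<Q$. Primes will mark quantities belonging to $\Theta(Q')$. In particular, $N'\le N\le n$.

From now on, expectations refer to the least favourable prior $\pi_n'$ on $\Theta_n(Q')$. Let $\bar\theta$ be its posterior mean, and put $z=\hat\theta-\bar\theta$. On the support of $\pi_n'$ we have $S\ge Q-Q'$. By (10) and Lemma 1,

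$$\mathbf E\|z\|^2=\mathbf ER(\hat\theta,\theta)-\rho_n'\le d_\epsilon-d_\epsilon'-\frac{Q-Q'}{a_{n+1}^2}+\Delta'=:J_\epsilon .$$

If $\hat\theta$ is replaced by $\bar\theta$, the left side of (31) is at most $Q'$. Subtract, take expectations and apply (15) to $z_k$. We obtain

$$Q-Q'\le\sum_{k\le n}a_k^2\,\mathbf E\big[z_k^2+z_k(Y_k+\bar\theta_k)\big]\le a_n^2J_\epsilon+\sqrt{\Gamma_\epsilon J_\epsilon}, \tag{32}$$

where $\Gamma_\epsilon=\sum_{k\le n}a_k^4|Y_k+\bar\theta_k|_2^2$. By Lemma 2 for $\Theta(Q')$,

$$|Y_k+\bar\theta_k|_2\le(2-u_k')|Y_k|_2+e_k'\le(2-u_k')\sqrt{v_k/u_k'}+2e_k'/u_k' .$$

For $k\le n$ we have $a_k^2/u_k'=\max(a_k^2,a_k/c')\le L^2/c^2$. Minkowski's inequality and (17) give

$$\sqrt{\Gamma_\epsilon}\le\Big(\sum_{k\le n}a_k^4v_k\frac{(2-u_k')^2}{u_k'}\Big)^{1/2}+\frac{2L^2}{c^2}\sqrt{\Delta'}. \tag{33}$$

*Step 3: passage to the limit.* Put $M=\epsilon^2U(1/c)$. Let $\mu_\epsilon$ be the measure that places mass $a_kv_k/M$ at $ca_k$ for each $k$. Its distribution function $U(y/c)/U(1/c)$ tends to $y^p$.

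The limit is continuous, so the convergence is uniform on bounded intervals. Hence the largest atom of $\mu_\epsilon$ in $[0,1]$ tends to zero, and

$$(\epsilon^2W/M)^2\le\max_{k\le N}a_kv_k/M\to0 .$$

Thus $\Delta'=o(cM)$. The limit $y^p$ is also strictly increasing, so $ca_{n+1}\to L$. Further,

$$\frac{c(Q-Q')}M=\int\big[(1-y)_+-(t-y)_+\big]\,d\mu_\epsilon\to I,$$

$$\frac{d_\epsilon-d_\epsilon'}{cM}=\int\Big(\frac1{\max(y,t)}-1\Big)_+d\mu_\epsilon\to\int_t^1y^{p-2}\,dy .$$

It follows that $J_\epsilon/(cM)\to J$. The integrand defining $\Gamma$ extends continuously to $[0,L]$, so (33) gives $\limsup c^3\Gamma_\epsilon/M\le\Gamma$.

Multiply (32) by $c/M$ and pass to the limit. The result is $I\le L^2J+\sqrt{\Gamma J}$, contrary to (30). Hence $N^*>n$, that is, $ca_{N^*}>L$, for all small $\epsilon$. □

**Proof of Proposition 2.** We use the second derivatives of the risk at a maximum; compare the treatment of the capacity problem for a ball in [8].

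Let $n_1=\max\{k:a_k\le2a_n\}$ and $m>n_1$. Use the prior $\pi_m$, and fix a point $\theta$ in its support. Write $A=\operatorname{diag}(a_k)$ and $V=\operatorname{diag}(v_k)$. The first- and second-order conditions for a constrained maximum give a number $\lambda\ge0$ such that

$$\nabla R(\theta)=2\lambda A^2\theta,\qquad \partial_h^2R(\theta)\le2\lambda\|Ah\|^2\quad\text{for all } h\perp A^2\theta. \tag{34}$$

At an interior point, $\lambda=0$.

We first bound the posterior variance. By (14) and Stein's identity, $\mathbf E_\theta C_{kk}=\mathbf E_\theta(Y_k-\theta_k)(\hat\theta_k-\theta_k)$. Hence

$$2x_k\mathbf E_\theta C_{kk}\le v_kx_k^2+\mathbf E_\theta(\hat\theta_k-\theta_k)^2 .$$

Since $1\le2x_k+c^2a_k^2$ and $\sum a_k^2C_{kk}\le Q$, we get

$$\mathbf E_\theta\operatorname{tr}C\le\sum v_kx_k^2+R(\theta)+c^2Q\le2d_\epsilon. \tag{35}$$

Let $\zeta$ be standard Gaussian on the space of vectors supported on the first $n$ coordinates and orthogonal to $VA^3\theta$. Denote averaging over $\zeta$ by $\mathbf M$, and put $h=VA\zeta$. Then $h\perp A^2\theta$, and

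$$\mathbf M\|h\|^2\ge\epsilon^4B_n\ge20Qd_\epsilon,\qquad \mathbf M\langle w,V^{-1}h\rangle^2\le\|Aw\|^2\quad\text{for all } w .$$

Now let $w$ be a draw from the posterior minus the posterior mean. By (14), $\partial_h\hat\theta$ and $\partial_h^2\hat\theta$ are the posterior means of $w\langle w,V^{-1}h\rangle$ and $w\langle w,V^{-1}h\rangle^2$. The variable $\|Aw\|^2$ is at most $4Q$, and its posterior mean is at most $Q$. The Cauchy–Schwarz inequality therefore gives

$$\mathbf M\|\partial_h\hat\theta\|^2\le Q\operatorname{tr}C,\qquad \|\mathbf M\,\partial_h^2\hat\theta\|\le2Q\sqrt{\operatorname{tr}C}.$$

Insert these bounds in

$$\tfrac12\partial_h^2R(\theta)=\mathbf E_\theta\big[\|\partial_h\hat\theta-h\|^2+\langle\hat\theta-\theta,\partial_h^2\hat\theta\rangle\big],$$

and use $\|\partial_h\hat\theta-h\|^2\ge\frac12\|h\|^2-\|\partial_h\hat\theta\|^2$. With (34), (35) and $R(\theta)\le d_\epsilon$, we obtain

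$$\lambda a_n^2\,\mathbf M\|h\|^2\ge\tfrac12\mathbf M\|h\|^2-(2+2\sqrt2)Qd_\epsilon\ge\tfrac14\mathbf M\|h\|^2 .$$

So $\lambda\ge1/(4a_n^2)$ at every support point. By (19) and (34),

$$\frac{a_k^2}{4a_n^2}\,\mathbf E\theta_k^2\le\tfrac12\mathbf E\,\theta_k\partial_kR(\theta)\le\mathbf EC_{kk}\le\mathbf E\theta_k^2 .$$

Thus $\pi_m$ is carried by $\Theta_{n_1}$, and $\rho_m=\rho_{n_1}$ for all $m>n_1$. Letting $m\to\infty$ and applying Proposition 1 gives $N^*\le n_1$. □
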